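# Invariant Risk Minimization without Clusters: Sharp Environment Complexity for Linear Features and Continuously Varying Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

Clustered Invariant Risk Minimization learns a shared feature extractor when the regressors of the environments take only $K$ values. We determine what happens when every environment may have its own regressor. We study linear features, with the invariant dimension $d_{\rm inv}$ fixed and the spurious dimension $d_{\rm sp}$ growing. Spurious correlations are assumed to vary in every direction, and input covariances to be nondegenerate, bounded on average and independent of the regressors. The regressors follow an unknown bounded law that is a mixture of densities on analytic pieces of mean dimension $\bar s$.

If the covariance of the invariant features varies with a density, the worst-case number of environments needed to recover these features is asymptotically
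$$\frac{d_{\rm inv}}{d_{\rm inv}-\bar s}\,d_{\rm sp}.$$
Thus linearly many environments suffice exactly when the law of the regressors is not absolutely continuous. If that covariance is isotropic, the features become learnable in stages, and we determine every stage. A single minimum-entropy estimator attains all these thresholds without knowing the law, using $\omega(d_{\rm sp})$ sub-Gaussian samples per environment. We do not claim that it is computationally efficient. The lower bounds hold for every estimator, even with infinitely many samples.

## 1 Introduction

A predictor that relies on spurious features can fail when their relation to the label changes. Invariant causal prediction (Peters et al., 2016) and Invariant Risk Minimization (IRM; Arjovsky et al., 2019) remove such features by comparing several training environments. They look for a representation on which one regressor is optimal everywhere.

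In personalized or federated learning, the true regressor itself changes with the environment. Murata et al. (2025) addressed this with Clustered IRM. They assume that the environments form $K$ unknown clusters with one regressor each, and prove that $d_{\rm sp}+2K^2$ environments identify the invariant features in an isotropic linear model. Their open questions include lower bounds, finite samples and fuzzy clusters.

Both frameworks rest on exact repetition: many environments must have the same regressor. Repetition can disappear as soon as memberships are fuzzy or preferences vary continuously. The number of clusters is then the number of environments, and the clustered guarantee is empty. This raises a basic question.

> How much may the true regressor vary before invariant features can no longer be learned, and how many environments does each kind of variation cost?

We show that repetition is unnecessary. What matters is that the true regressors have fewer local degrees of freedom than there are features. Mixing a spurious direction into the representation restores the missing degrees of freedom, and this can be detected without a model of the regressors.

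### Main Contributions

Our results concern linear features and squared loss, with $d_{\rm inv}$ fixed and $d_{\rm sp}\to\infty$. They assume a bounded analytic mixture of regressors, input covariances that are nondegenerate, bounded on average and independent of the regressors, and quantitatively diverse spurious correlations (Assumptions 1–3). Recovery means that the spurious component of the learned features tends to zero. All thresholds are worst-case over instances.

- **Generic covariance shift.** Suppose that the covariance of the invariant features has a density across environments. The threshold is $d_{\rm sp}d_{\rm inv}/(d_{\rm inv}-\bar s)$, where $\bar s$ is the mean local dimension of the regressors. Above it, all invariant features are recovered. Below it, there are instances on which not even one can be recovered.
- **Isotropic covariance.** For the covariance structure of Murata et al. (2025), we find the exact number of features recoverable from $\alpha d_{\rm sp}$ environments, for all but finitely many $\alpha$. The last threshold is also the worst case for full recovery over all covariance laws.
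- **One estimator.** Minimizing the entropy of the per-environment regressors attains these thresholds. It needs only an upper bound on $d_{\rm inv}$, and no knowledge of the regressor law or the covariance regime. With sub-Gaussian data, $\omega(d_{\rm sp})$ samples per environment suffice.

For example, let each regressor be a continuously weighted average of $K\ge2$ affinely independent prototypes, with $K\le d_{\rm inv}$. Under isotropic covariance, no linear number of environments suffices in the worst case. Under generic covariance shift, the threshold is $d_{\rm sp}d_{\rm inv}/(d_{\rm inv}-K+1)$.

### Related Work

Arjovsky et al. (2019) and Rosenfeld et al. (2021) established the linear environment complexity of IRM. Chen et al. (2022) and Wang et al. (2022) need fewer environments by keeping the distribution of the invariant features fixed. Ahuja et al. (2021) and Zhou et al. (2026) give finite-sample results, and Gu et al. (2025) prove NP-hardness of invariant variable selection. These works assume a common mechanism for the label. Murata et al. (2025), our starting point, allow finitely many mechanisms. Their theorem is exact and non-asymptotic, so ours does not subsume it.

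Searching for low-entropy projections is a classical idea in projection pursuit (Huber, 1985). The closest mathematical result we know is due to Montanari and Zhou (2022). For $\alpha d$ standard Gaussian points in $\mathbb R^d$, they show that every limiting $q$-dimensional projection has lower information dimension at least $q(1-1/\alpha)$. In particular, the ratio $q/(q-s)$ appears in their bound for $s$-dimensional manifolds. Their model has no planted signal. Our inequality (4) extends this type of bound to representations that are close to the true one, at different scales in different directions.

Information dimension also governs compressed sensing (Wu and Verdú, 2012; Haghighatshoar and Abbe, 2013). In that literature, Jalali and Poor (2017) use minimum-entropy decoding, and Alberti et al. (2019) use analyticity to prove converses. Our lower bound adapts the $L^2$ method for random projections (Kaufman, 1968). The isotropic threshold has the form of the Brascamp–Lieb subspace condition (Bennett et al., 2008), although we do not use that inequality.

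## 2 Notation and Problem Settings

**Notation.** We write $r=d_{\rm inv}\ge1$, $p=d_{\rm sp}$, $d=r+p$ and $[m]=\{1,\dots,m\}$. There are $E$ training environments, and $\operatorname{avg}_e$ denotes the average over them. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $P_W$ is the orthogonal projector onto $W$. The set $\mathcal O_q$ consists of the $q\times d$ matrices with orthonormal rows. "With high probability" means with probability tending to one as $E\to\infty$. Constants $C$ may change from line to line and do not depend on $d$ or $E$.

### 2.1 Problem Settings and Motivations

**Model.** An unknown matrix $\Phi^*\in\mathbb R^{r\times d}$ of rank $r$ extracts the invariant features $Z^e_{\rm inv}=\Phi^*X^e$. In environment $e$,
$$Y^e=\beta_e^\top Z^e_{\rm inv}+\gamma_e+\varepsilon^e,\qquad \operatorname{Cov}(Z^e_{\rm inv},\varepsilon^e)=0 .$$
The spurious subspace is $S=\ker\Phi^*$. Define
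$$\Sigma_e=\mathbb V[X^e],\qquad \Gamma_e=\Phi^*\Sigma_e\Phi^{*\top},\qquad \mu_e=\operatorname{Cov}(X^e,\varepsilon^e),\qquad c_e=\operatorname{Cov}(X^e,Y^e).$$
Then $\mu_e\in S$, and
$$c_e=\Sigma_e\Phi^{*\top}\beta_e+\mu_e,\qquad \Phi^*c_e=\Gamma_e\beta_e. \tag{1}$$

*Remark (Relation to Clustered IRM).* The linear generation process of Murata et al. (2025) is the case in which $\beta_e$ takes $K$ values and the invariant and spurious features are independent and isotropic. Their requirement that $\Phi$ ignore the spurious features reads $\Phi P_S=0$. We allow the two groups of features to be correlated.

**Objectives.** We say that $q$ invariant features are recovered if $\hat\Phi\in\mathcal O_q$ and $\|\hat\Phi P_S\|\to0$ in probability. We want the largest achievable $q$ as a function of $E/p$, and in particular the ratio at which $q=r$ becomes possible.

**Applications.** Full recovery gives the causal predictors of almost all training environments. In a new environment, only an $r$-dimensional regression remains. Its regressor need not resemble any seen in training.

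## 3 Minimum-Entropy IRM and Its Optimization Problem Formulation

Let $\hat\Sigma_e,\hat c_e$ estimate $\Sigma_e,c_e$. For $\Phi\in\mathcal O_q$, the population and estimated least-squares regressors on $\Phi X^e$ are
$$b_e(\Phi)=(\Phi\Sigma_e\Phi^\top)^{-1}\Phi c_e,\qquad \hat b_e(\Phi)=(\Phi\hat\Sigma_e\Phi^\top)^{-1}\Phi\hat c_e .$$
Fix a resolution $\eta\in(0,1)$ and put $\ell=\log(1/\eta)$. For $x=(x_e)_{e\le E}$ in $\mathbb R^q$, let $H_\eta(x)$ be the Shannon entropy of the empirical distribution of the cells $\lfloor x_e/\eta\rfloor\in\mathbb Z^q$. The score
$$J(\Phi)=q-\frac{H_\eta(\hat b(\Phi))}{\ell}$$
measures how many degrees of freedom the fitted regressors lack. We set $J=0$ when $q=0$.

Given a fixed bound $\bar r\ge r$ and a parameter $\alpha>0$, we solve
$$\max_{0\le q\le\bar r}\ \max_{\Phi\in\mathcal O_q}\ \Big\{J(\Phi)-\frac q\alpha\Big\}. \tag{2}$$
The objective takes finitely many values, so the maximum is attained.

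The occupied cells play the role of clusters, since environments in one cell share a regressor up to error $O(\eta)$. The constraint of having $K$ clusters is replaced by a charge for the entropy of the assignment. The penalty prevents overfitting: one feature has about $d$ parameters, enough to fake one constraint in about $d$ environments. Accordingly, $\alpha$ should be slightly below $E/d$.

## 4 Theoretical Analysis

We consider sequences of instances with $E\to\infty$ and $p\ge\bar r$. A constant $L$ is fixed, and the singular values of $\Phi^*$ lie in $[1/L,L]$. Proofs are given in Section A.

**Assumption 1 (Regressors).** We have $\beta_e=f_{k_e}(u_e)$, where the $(k_e,u_e)$ are copies of a fixed random pair $(k,u)$. The label $k$ takes countably many values. Given $k$, the variable $u$ has a density on an open subset of a Euclidean space, possibly of dimension zero. Each $f_k$ is real analytic on that set, and $\beta=f_k(u)$ satisfies $\|\beta\|\le L$.

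The densities are arbitrary. Hard clusters are the case in which every piece has dimension zero.

**Assumption 2 (Covariances).** The tuples $(\Sigma_e,k_e,u_e,\mu_e)$ are independent across $e$, and $\Sigma_e$ is independent of $(k_e,u_e)$. The $\Gamma_e$ are copies of a fixed random matrix $\Gamma$. Moreover, $\Sigma_e\succeq I/L$, and with high probability $\operatorname{avg}_e(\Sigma_e+c_ec_e^\top)\preceq LI$.

**Assumption 3 (Diversity of environments).** For all $q\le\bar r$ and orthonormal $s_1,\dots,s_q\in S$, the conditional law of $(s_i^\top\mu_e)_{i\le q}$ given $(\Sigma_e,k_e,u_e)$ has a density bounded by $L$.

For instance, Assumption 3 holds if $\mu_e$ is any function of $(\Sigma_e,k_e,u_e)$ plus an independent standard Gaussian vector in $S$.

**Assumption 4 (Resolution).** We have $\eta\to0$ and $\eta\ge E^{-1/\bar r}$. With high probability,
$$(1-L\eta)\Sigma_e\preceq\hat\Sigma_e\preceq(1+L\eta)\Sigma_e\ \text{ for all }e,\qquad \sup_{\|v\|=1}\operatorname{avg}_e|v^\top(\hat c_e-c_e)|\le L\eta .$$

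With infinitely many samples, one can take $\eta=E^{-1/\bar r}$.

We now define the thresholds. Let $T=\operatorname{Im}Df_k(u)$ be the random tangent space of the regressors, and put
$$N=T^\perp,\qquad \bar s=\mathbb E\dim T .$$
For a subspace $W\subset\mathbb R^r$, and with $\Gamma$ independent of $N$, set
$$\rho(W)=\mathbb E\dim(\Gamma W\cap N),\qquad \rho_m=\max_{\dim W=m}\rho(W).$$
The maximum exists because $\rho$ is upper semicontinuous. By (1), $\rho(W)$ is the mean number of features in $W$ whose covariance with the label is unchanged, to first order, when $u$ moves. Note that $\rho_0=0$ and $\rho_r=r-\bar s$. Define
$$m(\alpha)=\operatorname*{argmax}_{0\le m\le r}\,(\alpha\rho_m-m),\qquad \kappa=\max_{0\le m<r}\frac{r-m}{\rho_r-\rho_m}\in[1,\infty]. \tag{3}$$
We call $\alpha>0$ *noncritical* if the first maximizer is unique. This excludes finitely many values. The unique maximizer is $r$ exactly when $\alpha>\kappa$.

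The regime is *isotropic* if $\Gamma$ is almost surely a multiple of $I$. It is *generic* if $\Gamma$ has a density on the symmetric matrices. We write $\kappa_{\rm iso}$ and $\kappa_{\rm gen}$ for the corresponding values of $\kappa$.

**Lemma 4.1.** *Suppose that Assumption 1 holds.*

1. *We have $\kappa_{\rm gen}=r/(r-\bar s)$. In the generic regime, every $\alpha<\kappa_{\rm gen}$ is noncritical and has $m(\alpha)=0$. Moreover, $\kappa_{\rm gen}<\infty$ if and only if the law of $\beta$ is not absolutely continuous.*
2. *For every law of $\Gamma$, we have $\kappa_{\rm gen}\le\kappa\le\kappa_{\rm iso}$.*
3. *We have $\kappa_{\rm iso}\le1/\lambda_{\min}(\mathbb EP_N)$. Equality holds if the bottom eigenspace of $\mathbb EP_N$ contains a subspace $U\ne\{0\}$ such that $P_U$ commutes with $P_N$ almost surely. In particular, $\kappa_{\rm iso}=\infty$ if and only if some fixed nonzero vector lies in $T$ almost surely.*

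The first main theorem shows that problem (2) recovers $m(\alpha)$ features.

**Theorem 4.2.** *Suppose that Assumptions 1–4 hold, $\alpha$ is noncritical and $\liminf E/p>\alpha$. Suppose also that the regime is isotropic, or that it is generic, or that $\alpha>\kappa$. Then for every $\delta>0$, with high probability, every solution $\hat\Phi$ of (2) has exactly $m(\alpha)$ rows and satisfies*
$$\|\hat\Phi P_S\|\le\eta^{1-\delta}.$$
*In particular, if $\alpha>\kappa$, then (2) finds $d_{\rm inv}$ and recovers all invariant features.*

**Corollary 4.3.** *Suppose that Assumptions 1–3 hold and $\liminf E/p>\alpha$.*

1. *Let $E=O(d)$. Given the environments, let each supply $n$ independent samples, with $n/d\to\infty$. Suppose that, with high probability, the centered versions of $\Sigma_e^{-1/2}X^e$ and $Y^e/\sqrt d$ have sub-Gaussian norm at most $L$ for all $e$. Then there are moment estimates satisfying Assumption 4, with a larger $L$, for*
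$$\eta=\max\{E^{-1/\bar r},\sqrt{d/n}\}.$$

*Suppose further that Assumption 4 holds and $\alpha>\kappa$. For every $\delta>0$, the following hold with high probability.*

2. *All but $o(E)$ training environments satisfy $\|\hat\Phi^\top\hat b_e(\hat\Phi)-\Phi^{*\top}\beta_e\|\le\eta^{1-\delta}$.*
3. *Let a new environment follow the model, independently of the training data, with $\|\beta_{\rm new}\|\le L$, $I/L\preceq\Sigma_{\rm new}\preceq LI$ and $\mathbb E\mu_{\rm new}\mu_{\rm new}^\top\preceq LI$. Averaging over this environment,*
$$\mathbb E\|\hat\Phi^\top b_{\rm new}(\hat\Phi)-\Phi^{*\top}\beta_{\rm new}\|^2\le C\eta^{2-2\delta}.$$

The second main theorem shows that no method can recover one more feature.

**Theorem 4.4.** *Fix any regressor law satisfying Assumption 1, and either the isotropic or the generic regime. Let $E/p\to\alpha\in(0,\infty)$, where $\alpha$ is noncritical and $m(\alpha)<r$. There are a constant $c>0$ and priors over instances of that regime with the following properties.*

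*Every instance has Gaussian data and satisfies Assumptions 1–3 with a common $L$. Every estimator $\hat\Phi\in\mathcal O_{m(\alpha)+1}$ satisfies*
$$\mathbb P\big(\|\hat\Phi P_S\|\le c\big)\to0,$$
*even if it knows the prior, the regressor law and the exact distribution of every $(X^e,Y^e)$.*

A critical $\alpha<\kappa$ can be increased to a noncritical one by supplying extra environments. Hence full recovery is impossible in the worst case at every ratio below $\kappa$. The worst-case environment complexity is therefore $(\kappa_{\rm gen}+o(1))d_{\rm sp}$ in the generic regime and $(\kappa_{\rm iso}+o(1))d_{\rm sp}$ in the isotropic regime. By Lemma 4.1, the latter is also the worst case over all laws of $\Gamma$.

## 5 Examples

The table gives the thresholds in units of $d_{\rm sp}$. All laws are bounded. In the fuzzy model there are $K\ge2$ affinely independent prototypes, so $K\le r+1$. Each environment chooses $s$ of them uniformly at random and averages them with weights that have a density on the simplex.

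| Regressors | Isotropic | Generic |
|---|---|---|
| Finitely or countably many hard clusters | $1$ | $1$ |
| Hard clusters, except a fraction $\xi$ drawn from a density on $\mathbb R^r$ | $1/(1-\xi)$ | $1/(1-\xi)$ |
| Fuzzy clusters, $s<K$ | $(K-1)/(K-s)$ | $r/(r-s+1)$ |
| Fuzzy clusters, $s=K$ | $\infty$ | $r/(r-K+1)$ |
| Uniform on a sphere | $r$ | $r$ |
| Independent coordinates, each zero with probability $\xi_i$ and otherwise drawn from a density | $1/\min_i\xi_i$ | $r/\sum_i\xi_i$ |

The last column follows from Lemma 4.1(1), and the middle column from Lemma 4.1(3). In the first two rows and for the sphere, $\mathbb EP_N$ equals $I$, $(1-\xi)I$ and $I/r$. In the last row, $P_N$ is diagonal with mean $\operatorname{diag}(\xi_i)$.

For fuzzy clusters, an invertible linear map makes the simplex regular and leaves the isotropic $\rho_m$ unchanged. Let $U$ be the direction space of its affine hull. Then $T\subset U$, and permutation symmetry gives $\mathbb EP_T=\frac{s-1}{K-1}P_U$.

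The last row illustrates the stages. In the isotropic regime, $\rho(W)\le\operatorname{tr}(P_W\mathbb EP_N)$, with equality for coordinate subspaces. Thus $m(\alpha)=|\{i:\alpha\xi_i>1\}|$. For $(\xi_1,\xi_2)=(0.9,0.1)$, the first feature becomes learnable at ratio $10/9$ and the second at ratio $10$. Under generic covariance shift, both become learnable at ratio $2$.

## 6 Limitations and Future Work

We give no efficient algorithm for problem (2). The analysis covers linear features and fixed $d_{\rm inv}$, and the dimension at which the asymptotics take hold depends on the regressor and covariance laws. We do not settle the critical ratios or claim that the error rate is optimal.

Assumption 3 puts the variation in each spurious direction on the scale of the regressors. With bounded covariances, this makes the label variance at least of order $d$. The assumption also excludes models in which $\Sigma_e$ determines $\mu_e$.

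The lower bound uses one covariance law in each regime, and its generic instances have covariances that are bounded only on average. Additional structure can make the problem easier. For example, two exactly isotropic blocks with a changing variance ratio can be separated using the inputs alone. Our isotropic instances follow the generation process of Murata et al. (2025) with unit variances, so they do not satisfy the variance part of that paper's diversity assumption.

## 7 Conclusion

In the linear model studied here, invariant features can be learned even when no two environments share a regressor. Under generic covariance shift, the worst-case cost depends only on the mean dimension of the regressors. Under isotropic covariance, it also depends on how their tangent spaces are arranged. One entropy criterion attains the optimal ratio of environments to spurious dimensions in both cases.

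## A Theoretical Analysis

### A.1 Proof of Lemma 4.1

**Part 1.** Fix $W$ of dimension $m$. For positive definite $\Gamma$, the spaces $W$ and $(\Gamma W)^\perp$ are complementary. Every bilinear form on their product therefore extends to a symmetric form on $\mathbb R^r$. This says that $\Gamma\mapsto\Gamma W$ is a submersion into the Grassmannian.

In the generic regime, $\Gamma W$ consequently has a density and is in general position relative to $N$ almost surely. Hence
$$\rho_m=\mathbb E(m-\dim T)_+ .$$
This is convex in $m$ and zero at $m=0$, so $\rho_m\le(m/r)\rho_r$. It follows that the maximum defining $\kappa$ is attained at $m=0$. It also follows that $\alpha\rho_m-m<0$ whenever $m\ge1$ and $\alpha<r/\rho_r$.

If $\bar s=r$, then $f_k$ is a submersion at $u$ almost surely, so $\beta$ has a density. If $\bar s<r$, Sard's theorem shows that $\beta$ lies in a Lebesgue null set with positive probability.

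**Part 2.** We always have $\dim(\Gamma W\cap N)\ge(m-\dim T)_+$. Conditioning on $\Gamma$ shows that $\rho(W)$ is at most the isotropic value of $\rho_m$. Since $\rho_r$ does not depend on the law of $\Gamma$, the claim follows.

**Part 3.** In the isotropic regime, for $\dim W=m$,
$$\rho_r-\rho(W)=\mathbb E\operatorname{rank}(P_{W^\perp}P_N)\ge\operatorname{tr}(P_{W^\perp}\mathbb EP_N)\ge(r-m)\lambda_{\min}(\mathbb EP_N).$$
Both inequalities are equalities for $W=U^\perp$ with $U$ as stated. Finally, a vector lies in $\ker\mathbb EP_N$ exactly when it lies in $T$ almost surely, and its span is then an admissible $U$. $\square$

### A.2 Auxiliary Lemmas

**Lemma A.1 (Entropy).** *Let $x_e,x'_e\in\mathbb R^q$ with $q\le\bar r$, and let $E^{-1/\bar r}\le\eta<1$.*

1. *If $\operatorname{avg}_e\sqrt{\|x_e-x'_e\|/\eta}=O(1)$, then $|H_\eta(x)-H_\eta(x')|=O(1)$.*
2. *If a matrix $A$ has bounded size and norm, then $H_\eta(Ax)\le H_\eta(x)+O(1)$.*
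3. *The sequences with $\operatorname{avg}_e\|x_e\|\le C$ and $H_\eta(x)\le H$ produce at most $e^{EH+O(E)}$ different sequences of cells.*

*Proof.* For part 1, the difference is at most the empirical entropy of $z_e=\lfloor x_e/\eta\rfloor-\lfloor x'_e/\eta\rfloor$. Apply Gibbs' inequality with weights proportional to $(1+\|z\|)^{-q-1}$. This bounds that entropy by $C+(q+1)\operatorname{avg}_e\log(1+\|z_e\|)=O(1)$.

Part 2 holds because the image of a cell meets boundedly many cells.

For part 3, divide each cell index coordinatewise by $\lfloor1/\eta\rfloor$, with remainder. The quotients form an integer vector of length $qE$ and $\ell_1$ norm $O(E)$, which leaves $e^{O(E)}$ choices. The remainders have empirical entropy at most $H$ and lie in an alphabet of size at most $E$. There are at most $4^E$ empirical distributions on this alphabet. Each one with entropy at most $H$ arises from at most $e^{EH}$ sequences. $\square$

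Let $\mathcal G$ be the event that the high-probability bounds in Assumptions 2 and 4 hold.

**Lemma A.2 (Stability).** *On $\mathcal G$, for large $E$, all $\tau\ge\eta$ and all $\Phi,\Phi'\in\mathcal O_q$ with $q\le\bar r$ and $\|\Phi-\Phi'\|\le\tau$ satisfy*
$$\operatorname{avg}_e\sqrt{\|\hat b_e(\Phi)-b_e(\Phi')\|/\tau}\le C .$$

*Proof.* Put $\hat G_e=\Phi\hat\Sigma_e\Phi^\top$ and $G'_e=\Phi'\Sigma_e\Phi'^\top$. Then $\|\hat G_e^{-1}\|\le2L$, and
$$\hat b_e(\Phi)-b_e(\Phi')=\hat G_e^{-1}\big[(\Phi\hat c_e-\Phi'c_e)+(G'_e-\hat G_e)b_e(\Phi')\big].$$
By Cauchy–Schwarz, $\operatorname{avg}_e|x^\top\Sigma_ey|\le L\|x\|\|y\|$ and $\operatorname{avg}_e|x^\top c_e|\le\sqrt L\|x\|$. Together with Assumption 4, these bounds show that $\|\Phi\hat c_e-\Phi'c_e\|$ and $\|G'_e-\hat G_e\|$ have averages at most $C\tau$. They also give $\operatorname{avg}_e\|b_e(\Phi')\|\le C$. Take square roots and apply Cauchy–Schwarz once more. $\square$

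**Charts.** Fix a subspace $W\subset\mathbb R^r$. On each connected component of the domain of $f_k$, the rank of $P_WDf_k$ is constant outside a closed null set, by analyticity. By the constant rank theorem, every remaining point has local coordinates $(a,t)$ in which $P_Wf_k$ is an immersion depending only on $a$. Writing $F(a,t)=f_k(u)$, we have
$$\dim a=\dim W-\dim(W\cap N),\qquad \operatorname{Im}D_tF=T\cap W^\perp .$$
Finitely many compact coordinate cubes cover $(k,u)$ with probability as close to one as we wish. We call them *$W$-charts*, and assign each covered point to the first one containing it.

The next lemma drives both main theorems. For any ordered basis, it selects coordinates in which the regressor varies continuously, and it bounds the number of coordinates left out.

**Lemma A.3 (Selecting continuous coordinates).** *Let $W_0\subset\mathbb R^r$ have dimension $m_0<r$, with $W_0=\{0\}$ unless the regime is isotropic. Put $U=W_0^\perp$ and $j=r-m_0$, and fix $\delta>0$.*

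*There is a random variable $\omega$, generated from $(k,u)$ and independent auxiliary randomness, that determines $P_{W_0}\beta$. There are also a constant $C$ and a finite family $\mathcal I$ of maps $(\Gamma,\omega)\mapsto I(\Gamma,\omega)\subset[j]$ such that:*

1. *For all $I\in\mathcal I$ and $m\le j$,*
$$\mathbb E\big|[m]\setminus I(\Gamma,\omega)\big|\le\rho_{m_0+m}-\rho(W_0)+\delta .$$
2. *Each orthonormal basis $w=(w_1,\dots,w_j)$ of $U$ is measurably assigned a map $I^w\in\mathcal I$. For almost every $\omega$, and for all $w$, $\Gamma$ and nonempty $I'\subset I^w(\Gamma,\omega)$, the law of $(w_i^\top\Gamma\beta)_{i\in I'}$ given $\omega$ has a density bounded by $C$.*

*Proof.* Put $\delta'=\delta/(7r)$. Take $W_0$-charts covering probability at least $1-\delta'$. Choose $M\ge1$ such that $\|D_tF\|\le M$ on these charts and $\mathbb P(\|\Gamma\|>M)\le\delta'$.

*Selection for one basis.* Fix $w$ and let $W_m=\operatorname{span}(w_1,\dots,w_m)$. At a covered point, scan the rows $w_i^\top\Gamma D_tF$ in order. Keep each row that is not in the span of the earlier rows. The number discarded among the first $m$ is
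$$\dim\{x\in W_m:\Gamma x\perp T\cap U\}=\dim(\Gamma(W_0+W_m)\cap N)-\dim(\Gamma W_0\cap N).$$
The identity is immediate if $W_0=\{0\}$. If $\Gamma$ is scalar, note that $(T\cap U)^\perp=N+W_0$, and that $P_U$ maps $(W_0+W_m)\cap N$ onto $W_m\cap(N+W_0)$ with kernel $W_0\cap N$. The right side is nonnegative and has mean at most $\rho_{m_0+m}-\rho(W_0)$.

The kept rows are linearly independent. Choose $\sigma(w)>0$ so that their least singular value is below $\sigma(w)$ with probability at most $\delta'$. Let $\tilde I_w(\Gamma,k,u)$ be the set of kept indices, replaced by $\emptyset$ if this happens, if the point is uncovered, or if $\|\Gamma\|>M$. Then $\tilde I_w$ satisfies the bound in part 1 with error $3r\delta'$.

*Reduction to finitely many bases.* The set of orthonormal bases is compact. Cover it by finitely many operator-norm balls with centers $w^l$ and radii $\sigma(w^l)/(4M^2)$. Put $\sigma_*=\min_l\sigma(w^l)$. Subdivide the charts into subcubes on which $D_tF$ oscillates by at most $\sigma_*/(4M)$. Let $\chi$ label the subcube assigned to $(k,u)$, with $\chi=0$ for uncovered points.

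*Side information.* Given $(\chi,a)$ with $\chi\neq0$, the coordinate $t$ has a density $\psi(t\mid\chi,a)$ on a cube. Choose $M'$ so that $\mathcal B=\{\chi\ne0,\ \psi(t\mid\chi,a)>M'\}$ has probability at most $\delta'$. Call the outcome *good* if $\chi\ne0$, $\mathcal B$ does not occur, and $\mathbb P(\mathcal B\mid\chi,a)\le1/2$. By Markov's inequality, the outcome is good with probability at least $1-4\delta'$.

Draw $(k',u')$ afresh from the law of $(k,u)$ given $\chi$. The variable $\omega$ records whether the outcome is good. If so, it also records $(\chi,a,k',u')$. Otherwise it records $(k,u)$. Define $I_l(\Gamma,\omega)=\tilde I_{w^l}(\Gamma,k',u')$ for good outcomes and $I_l=\emptyset$ otherwise. Since $(\Gamma,k',u')$ has the law of $(\Gamma,k,u)$, the family $\mathcal I=\{I_l\}$ satisfies part 1.

*Density bound.* Assign to $w$ the map $I_l$ of the first ball containing it. Let $\omega$ be good and let $\emptyset\ne I'\subset I_l(\Gamma,\omega)$. Given $\omega$, the coordinate $t$ has density at most $2M'$ on a cube. Consider
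$$\Theta(t)=(w_i^\top\Gamma F(a,t))_{i\in I'} .$$
Let $A$ have the rows $(w^l_i)^\top\Gamma D_tF$ for $i\in I'$, evaluated at $u'$. Its least singular value is at least $\sigma(w^l)$, and $\|D\Theta-A\|\le\sigma(w^l)/2$ throughout the cube.

On each slice of the cube parallel to the row space of $A$, the map $\Theta$ is therefore injective with a $(2/\sigma_*)$-Lipschitz inverse. The preimage of a set of volume $v$ meets each slice in volume at most $(2/\sigma_*)^{|I'|}v$. Integrating over the slices proves part 2. $\square$

### A.3 Proof of Theorem 4.2

**Strategy.** We first find an invariant extractor whose score is nearly $\rho_{m(\alpha)}$. We then bound the score of every extractor in terms of the sizes of its spurious components. A larger spurious component gives more freedom to overfit, but it also spreads the fitted regressors over more cells. Comparing these two effects at every scale leads to (3).

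Fix a small $\delta>0$ and put $m^*=m(\alpha)$. By Lemma 4.1, the hypotheses imply that $m^*\in\{0,r\}$ or that the regime is isotropic.

**Step 1: a good candidate.** We claim that, with high probability, some $\Phi\in\mathcal O_{m^*}$ has $J(\Phi)\ge\rho_{m^*}-\delta$. This is trivial if $m^*=0$.

Otherwise, let $W$ attain $\rho_{m^*}$. Choose $\Phi=A\Phi^*\in\mathcal O_{m^*}$, where $A$ has row space $W$. The singular values of $A$ lie in $[1/L,L]$. Either $A$ is invertible or $\Gamma_e$ is scalar, so (1) gives
$$b_e(\Phi)=(A\Gamma_eA^\top)^{-1}A\Gamma_e\beta_e=(AA^\top)^{-1}AP_W\beta_e .$$
In both cases $\Gamma_eW=W$. On $\mathcal G$, Lemmas A.1 and A.2 give $H_\eta(\hat b(\Phi))\le H_\eta(P_W\beta)+C$.

Take $W$-charts covering probability at least $1-\delta/(2r)$. On one chart, $P_W\beta$ meets at most $C\eta^{-\dim a}$ cells. Outside the charts it meets at most $C\eta^{-r}$ cells. The chart label has bounded entropy, so
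$$H_\eta(P_W\beta)\le C+\ell\operatorname{avg}_e\big[m^*-\dim(W\cap N_e)+r\mathbf 1\{e\text{ uncovered}\}\big].$$
The claim follows from the law of large numbers and $\ell\to\infty$.

**Step 2: profiles and nets.** For $\Phi\in\mathcal O_q$, let $\phi_1\le\dots\le\phi_q$ be the singular values of $\Phi P_S$. Define its *profile* by
$$h_i=\Big\lfloor\log\frac1{\max(\phi_i,\eta)}\Big\rfloor\quad(i\le q),\qquad h_i=0\quad(i>q).$$
This sequence is nonincreasing. At most $r$ of the $\phi_i$ are below one, so $h_i=0$ for $i>r$. Put
$$\pi_0=1-h_1/\ell,\qquad \pi_m=(h_m-h_{m+1})/\ell\quad(1\le m\le r).$$
Then $\pi$ is a probability vector with mean $\bar m=\sum_mm\pi_m=\sum_ih_i/\ell\le q$. We will show that, with high probability, every $q\le\bar r$ and $\Phi\in\mathcal O_q$ satisfy
$$J(\Phi)\le\sum_{m=0}^r\pi_m\rho_m+\frac pE(q-\bar m)+4\delta. \tag{4}$$
The case $q=0$ is trivial.

Call $\Phi$ *aligned* if its rows have the form
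$$v_i=\Phi^{*\top}a_i+\phi_is_i$$
with orthonormal $s_i\in S$. By the singular value decomposition, $O\Phi$ is aligned for some orthogonal $O$. Since $\hat b_e(O\Phi)=O\hat b_e(\Phi)$, this rotation changes the entropy by $O(1)$.

For each profile, take a maximal $\eta$-separated set of aligned matrices with that profile. Here distance is the largest difference between corresponding $S$ or $S^\perp$ components of the rows. By comparing volumes, this net has size at most
$$\prod_{i\le q}(3/\eta)^r(3e^{-h_i}/\eta)^p\le\exp\{p\ell(q-\bar m)+CE\}. \tag{5}$$
We used $p=O(E)$ and $\ell\le\log E$. Every aligned matrix is within $C\eta$, in operator norm, of a net point with the same profile.

**Step 3: one net point and one environment.** Apply Lemma A.3 with $W_0=\{0\}$, generating $\omega_e$ independently for each environment. Since $\mathcal I$ is finite, with high probability
$$\operatorname{avg}_e\big|[m]\setminus I(\Gamma_e,\omega_e)\big|\le\rho_m+2\delta\qquad\text{for all }I\in\mathcal I,\ m\le r. \tag{6}$$
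Condition on values of $(\Sigma_e,\omega_e)_e$ satisfying (6). The environments remain independent, and $\beta_e$ has its conditional law given $\omega_e$.

Fix a net point $\Phi$, and let $q_0$ be the number of indices with $h_i\ge1$. For $i\le q_0$, the vectors $\Phi^{*\top}a_i$ are orthogonal, with norms between $\sqrt{1-e^{-2}}$ and $1$. Hence $a_1,\dots,a_{q_0}$ form a well-conditioned system. Gram–Schmidt gives an orthonormal basis $w$ of $\mathbb R^r$ in which each $w_i$ with $i\le q_0$ is a combination of $a_1,\dots,a_i$ with bounded coefficients. Put $I_e=I^w(\Gamma_e,\omega_e)$ and $G_e=\Phi\Sigma_e\Phi^\top$.

For $z\in\mathbb Z^q$ and an integer $R\ge1$, define
$$\mathcal F_e(z,R)=\Big\{\lfloor b_e(\Phi)/\eta\rfloor=z,\quad\|G_e\|\le R,\quad\max_i|s_i^\top c_e|\le R\Big\}.$$
The vector $y=\eta G_ez$ is fixed by our conditioning. By (1), the event $\mathcal F_e(z,R)$ implies
$$|a_i^\top\Gamma_e\beta_e+\phi_is_i^\top c_e-y_i|\le CR\eta\qquad(i\le q). \tag{7}$$

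First, $\mathcal F_e(z,R)$ forces $|a_i^\top\Gamma_e\beta_e-y_i|\le CRe^{-h_i}$. These widths are nondecreasing in $i$. Hence each $w_i^\top\Gamma_e\beta_e$ with $i\le q_0$ lies in a fixed interval of length $CRe^{-h_i}$. By Lemma A.3, and because $h_i=0$ for $i>q_0$, this has probability at most
$$CR^q\exp\Big(-\sum_{i\in I_e}h_i\Big).$$

Second, condition also on $(k_e,u_e)$. For each $i$ with $\phi_i\ge\eta$, inequality (7) confines $s_i^\top\mu_e$ to an interval of length $CRe^{h_i-\ell}$. For the other indices, $e^{h_i-\ell}\ge1/e$. By Assumption 3, (7) has conditional probability at most $CR^q\exp(\sum_ih_i-q\ell)$.

Multiplying the two bounds gives
$$\mathbb P(\mathcal F_e(z,R))\le CR^{2q}\exp\Big(-q\ell+\sum_{i\notin I_e}h_i\Big). \tag{8}$$

**Step 4: the union bound.** Summation by parts and (6) give
$$\operatorname{avg}_e\sum_{i\notin I_e}h_i=\sum_{m=1}^r(h_m-h_{m+1})\operatorname{avg}_e|[m]\setminus I_e|\le\ell\Big(\sum_m\pi_m\rho_m+2\delta\Big).$$
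On $\mathcal G$, the averages of $\|b_e(\Phi)\|$, $\|G_e\|$ and $\max_i|s_i^\top c_e|$ are bounded. Thus $\bigcap_e\mathcal F_e(z_e,R_e)$ occurs for the actual cells $z_e$ and some integers $R_e\ge1$ with $\operatorname{avg}_eR_e\le C$. There are $e^{O(E)}$ such sequences $(R_e)$, and each has $\prod_eR_e=e^{O(E)}$. By Lemma A.1(3), independence and (8),
$$\mathbb P\big(\mathcal G,\ H_\eta(b(\Phi))\le H\big)\le\exp\Big\{EH+CE-E\ell\Big(q-\sum_m\pi_m\rho_m-2\delta\Big)\Big\}.$$
Choose
$$H=\ell\Big(q-\sum_m\pi_m\rho_m-\frac pE(q-\bar m)-3\delta\Big).$$
Sum over the net using (5), and then over the at most $\bar r(\ell+1)^{\bar r}$ choices of $q$ and profile. The total is at most $\exp(CE-\delta E\ell)$, which tends to zero.

By Lemmas A.1 and A.2, passing from $b$ at a net point to $\hat b$ at a general extractor changes the entropy by $O(1)=o(\ell)$. This proves (4).

**Step 5: conclusion.** Choose $\Delta>0$ smaller than both $1/\alpha-\limsup p/E$ and the gap between the two largest values of $\rho_m-m/\alpha$. This choice does not depend on $\delta$. Let $\hat\Phi\in\mathcal O_q$ solve (2). By Step 1 and (4),
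$$\rho_{m^*}-\frac{m^*}\alpha-\delta\ \le\ J(\hat\Phi)-\frac q\alpha\ \le\ \sum_m\pi_m\Big(\rho_m-\frac m\alpha\Big)-\Delta(q-\bar m)+4\delta .$$
Consequently,
$$(1-\pi_{m^*})+(q-\bar m)\le5\delta/\Delta .$$
Both terms are nonnegative, so $|q-m^*|\le5r\delta/\Delta$. For small $\delta$, this forces $q=m^*$. If $q\ge1$, then $\pi_q=h_q/\ell$, and
$$\|\hat\Phi P_S\|=\phi_q\le e^{-h_q}\le\eta^{1-5\delta/\Delta}.$$
Since $\delta$ was arbitrary, the theorem follows. $\square$

### A.4 Proof of Corollary 4.3

**Part 1.** Pair the samples and divide their differences by $\sqrt2$. This gives $\lfloor n/2\rfloor$ centered sub-Gaussian samples with the required covariances. Use their empirical second moments, and work on the event that $\operatorname{avg}_e\Sigma_e\preceq LI$ and the sub-Gaussian bounds hold.

The sample covariance of $n'\ge d$ isotropic sub-Gaussian vectors is within $C\sqrt{d/n'}$ of $I$ with probability at least $1-2e^{-d}$ (Vershynin, 2018, Theorem 4.6.1). A union bound over $E=O(d)$ environments gives the first inequality of Assumption 4.

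For the second, fix a unit vector $v$ and a choice of signs. The quantity $\sum_e\pm v^\top(\hat c_e-c_e)$ is a sum of independent centered terms, one per sample. Those from environment $e$ have sub-exponential norm at most $C\sqrt{d\,v^\top\Sigma_ev}/n$. Since $\sum_ev^\top\Sigma_ev\le LE$, Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1) bounds the sum by
$$C\big(\sqrt{xdE/n}+x\sqrt{dE}/n\big)$$
with probability at least $1-2e^{-x}$. Here $d$ and $E$ have the same order. For $x$ a large multiple of $E$, the bound is $CE\eta$. It then holds simultaneously for all $2^E$ choices of signs and all $v$ in a $1/2$-net of size $5^d$. Passing to all unit vectors costs a factor of two.

**Part 2.** Apply Theorem 4.2 with $\delta/2$, and put $\tau=2\eta^{1-\delta/2}$. Align $\hat\Phi$, project its rows onto $S^\perp$, normalize them, and rotate back. This gives $\Phi'\in\mathcal O_r$ with row space $S^\perp$ and $\|\hat\Phi-\Phi'\|\le\tau$.

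By (1), $\Phi'^\top b_e(\Phi')=\Phi^{*\top}\beta_e$. The error in environment $e$ is therefore at most $\|\hat b_e(\hat\Phi)-b_e(\Phi')\|+L^2\tau$. By Lemma A.2 and Markov's inequality, it exceeds $\eta^{1-\delta}$ in a fraction at most $C\eta^{\delta/4}$ of the environments.

**Part 3.** Drop the subscript "new", and put $\theta=\Phi^{*\top}\beta$ and $x=(I-\hat\Phi^\top\hat\Phi)\theta$. Comparison with $\Phi'$ gives $\|x\|\le C\tau$. By (1),
$$\hat\Phi^\top b(\hat\Phi)-\theta=-x+\hat\Phi^\top(\hat\Phi\Sigma\hat\Phi^\top)^{-1}\hat\Phi(\Sigma x+\mu).$$
Since $\mu\in S$, we have $\mathbb E\|\hat\Phi\mu\|^2\le Lr\|\hat\Phi P_S\|^2$. The claim follows. $\square$

### A.5 Proof of Theorem 4.4

**Strategy.** We reveal the best $m(\alpha)$ features and hide the others in a random orientation. Below the next threshold, no subspace of the hidden features supplies enough constraints to determine its orientation. We express this as an $L^2$ bound on the density of the observations, which limits the success probability of any estimator.

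Throughout this proof, $C$ does not depend on the constant $c$ that we choose at the end.

**Step 1: the instances.** Put $m_0=m(\alpha)$ and let $W_0$ attain $\rho_{m_0}$. In the generic regime, $W_0=\{0\}$ by Lemma 4.1. Set $U=W_0^\perp$ and $j=r-m_0$.

Let $B\in\mathbb R^{r\times p}$ be uniformly distributed subject to $BB^\top=P_U$. In an orthonormal basis of $U$, it consists of $j$ uniformly random orthonormal rows. Define
$$\Lambda=(I+P_U)^{1/2},\qquad\Phi^*=\Lambda^{-1}[\,I,\,-B\,].$$
Then $\Phi^*\in\mathcal O_r$ and $S=\{(Bg,g):g\in\mathbb R^p\}$.

In the isotropic regime, let $\Sigma_e=I$. In the generic regime, let $\Sigma_e=I+Q_eQ_e^\top$, where $Q_e\in\mathbb R^{d\times r}$ has independent standard Gaussian entries. For every $B$, the matrix $\Gamma_e(B)=\Phi^*\Sigma_e\Phi^{*\top}$ is then $I$ plus a Wishart matrix with $r$ degrees of freedom. Its law has a density and does not depend on $B$.

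Independently, draw $(k_e,u_e)$ from the given law and $g_e\sim\mathcal N(0,I_p)$. Put
$$c_e=\big(\Lambda\Gamma_e(B)\beta_e+Bg_e,\ g_e\big).$$
Let $X^e\sim\mathcal N(0,\Sigma_e)$, and let $Y^e$ be $c_e^\top\Sigma_e^{-1}X^e$ plus independent standard Gaussian noise. Since $\Phi^*c_e=\Gamma_e\beta_e$, the model of Section 2 holds.

For fixed $B$ and given $(\Sigma_e,k_e,u_e)$, the vector $\mu_e$ is a translate of $(Bg_e,g_e)$, whose covariance dominates $P_S$. This gives Assumption 3. The average bound in Assumption 2 follows from the law of large numbers for the first $r$ coordinates of $c_e$, and from the fact that a standard Gaussian matrix with $O(p)$ rows and columns has norm $O(\sqrt p)$ with high probability.

**Step 2: side information.** Since $m_0$ is the unique maximizer in (3), there are $\delta,\zeta\in(0,1)$ such that
$$\alpha(\rho_{m_0+m}-\rho_{m_0}+\delta)<(1-\zeta)m\qquad(1\le m\le j).$$
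Apply Lemma A.3 to $W_0$ and $\delta$. Give the estimator $\mathcal S=(\Sigma_e,\omega_e)_e$ and $g=(g_e)_e$. The three objects $B$, $\mathcal S$ and $g$ are independent. Given $(\mathcal S,g)$, the training distributions are determined by
$$z_e=\sqrt2P_U\Gamma_e(B)\beta_e+Bg_e\in U,\qquad z=(z_e)_e\in U^E .$$

Let $\mathcal T=\mathcal T(\mathcal S)$ be the set of $B$ satisfying
$$\sum_e\big|[m]\setminus I(\Gamma_e(B),\omega_e)\big|\le(1-\zeta)mp\qquad\text{for all }I\in\mathcal I,\ m\le j. \tag{9}$$
By the law of large numbers, $B\in\mathcal T$ with high probability. Likewise, with high probability $z$ lies in a fixed ball $\mathcal Z\subset U^E$ of radius $C\sqrt E$. This ball has volume at most $C^p$.

**Step 3: reduction to estimating one vector.** Let $c\le1/5$. The row space of $\hat\Phi\in\mathcal O_{m_0+1}$ contains a unit vector $(a,x)$ with $a\in U$, which we choose as a function of $\hat\Phi$.

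If $\|\hat\Phi P_S\|\le c$, then $\|B^\top a+x\|\le\sqrt2c$. Since $\|B^\top a\|=\|a\|$, this implies $\|a\|\ge1/3$. The estimate $\hat x=-x/\|a\|$ then satisfies $\|B^\top a_0-\hat x\|\le6c$ for some $a_0$ in a fixed $c$-net of the unit sphere of $U$.

The size of this net does not depend on $p$. It therefore suffices to prove, for every fixed unit vector $a_0\in U$ and every estimator $\hat x$, that
$$\mathbb P\big(B\in\mathcal T,\ z\in\mathcal Z,\ \|B^\top a_0-\hat x\|\le6c\big)\le C^pc^{\zeta p/4}. \tag{10}$$
We may condition on any internal randomness of the estimator.

**Step 4: the $L^2$ bound.** Partition $\mathbb R^p$ into cubes $A$ of side $c/\sqrt p$. Given $(\mathcal S,g)$, let $\nu_A$ be the law of $z$ restricted to the event $\{B\in\mathcal T,\ B^\top a_0\in A\}$, without normalization. We claim that, for large $p$, these measures almost surely have densities $\psi_A$ satisfying
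$$\mathbb E\sum_A\|\psi_A\|_{L^2}^2\le C^pc^{\zeta p/2}. \tag{11}$$

Let $\varphi_\tau$ be the centered Gaussian density on $U^E$ with covariance $\tau I$. By Plancherel's theorem, as $\tau\downarrow0$ the quantity
$$\iint\varphi_\tau(z-z')\,\nu_A(dz)\,\nu_A(dz')$$
increases to $\|\psi_A\|_{L^2}^2$ if $\nu_A$ has an $L^2$ density, and to infinity otherwise. By monotone convergence, it suffices to bound the expected sum of these quantities uniformly in $\tau$.

Let $(B',(\beta'_e)_e)$ be a conditionally independent copy of $(B,(\beta_e)_e)$ given $(\mathcal S,g)$, with observations $z'$. Put $D=B-B'$. Viewed as a map into $U$, it almost surely has singular values $0<\phi_1\le\dots\le\phi_j\le2$. Let $w$ be a corresponding left singular basis.

If $B^\top a_0$ and $B'^\top a_0$ lie in the same cube, then $\phi_1\le\|D^\top a_0\|\le c$. The expected sum is therefore at most
$$\mathbb E\big[\mathbf 1\{B\in\mathcal T,\ \phi_1\le c\}\,\varphi_\tau(z-z')\big]. \tag{12}$$

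Condition on $(\mathcal S,B,B',(\beta'_e)_e)$, leaving $g$ and $(\beta_e)_e$ random. The differences $z_e-z'_e$ are independent, and each is a translate of $\sqrt2P_U\Gamma_e(B)\beta_e+Dg_e$. The coordinates $w_i^\top Dg_e$ are independent $\mathcal N(0,\phi_i^2)$ variables.

Put $I_e=I^w(\Gamma_e(B),\omega_e)$. In the convolution formula for the density of $z_e-z'_e$, bound the Gaussian factors with $i\notin I_e$ by $1/\phi_i$. Integrate the remaining factors against the bounded density of Lemma A.3. This bounds the density by $C\prod_{i\notin I_e}(2/\phi_i)$.

The numbers $\log(2/\phi_i)$ are nonnegative and nonincreasing. For $B\in\mathcal T$, summation by parts and (9) give
$$\sum_e\sum_{i\notin I_e}\log\frac2{\phi_i}\le(1-\zeta)p\sum_{i\le j}\log\frac2{\phi_i}.$$
Hence $z-z'$ has conditional density at most $C^p\prod_i\phi_i^{-(1-\zeta)p}$. Since $\varphi_\tau$ integrates to one, (12) is at most
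$$C^pc^{\zeta p/2}\ \mathbb E\prod_{i\le j}\phi_i^{-(1-\zeta/2)p}.$$

It remains to bound the last expectation. Write $B_i,B'_i,D_i$ for the rows in a fixed orthonormal basis of $U$. Then
$$\prod_i\phi_i=\prod_i\operatorname{dist}\big(D_i,\operatorname{span}(D_1,\dots,D_{i-1})\big).$$
Given $B'$ and $B_1,\dots,B_{i-1}$, choose a subspace $F$ of dimension $p-2j$ orthogonal to all these rows. The $i$th distance is at least $\|P_FB_i\|$. The row $B_i$ is uniform on the unit sphere of a space of dimension $p-i+1$ containing $F$. Hence
$$\|P_FB_i\|^2\sim\operatorname{Beta}(x_1,x_2),\qquad x_1=\frac{p-2j}2,\quad x_2=\frac{2j-i+1}2 .$$
With $\mathrm B$ denoting the beta function, the required conditional moment is at most
$$\frac{\mathrm B\big(x_1-(1-\zeta/2)p/2,\ x_2\big)}{\mathrm B(x_1,x_2)}\ \longrightarrow\ (2/\zeta)^{x_2}.$$
Iterating over $i=j,\dots,1$ bounds the expectation by a constant. This proves (11).

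**Step 5: conclusion.** By comparing volumes, a ball of radius $6c$ meets at most $C^p$ of the cubes. Let $\mathcal A(z)$ be the cubes meeting the ball of radius $6c$ around $\hat x(\mathcal S,g,z)$. By Cauchy–Schwarz, the probability in (10) is at most
$$\mathbb E\int_{\mathcal Z}\sum_{A\in\mathcal A(z)}\psi_A(z)\,dz\le\big(C^p\operatorname{vol}\mathcal Z\big)^{1/2}\Big(\mathbb E\sum_A\|\psi_A\|_{L^2}^2\Big)^{1/2}\le C^pc^{\zeta p/4}.$$
This proves (10). Choosing $c$ so that $Cc^{\zeta/4}<1$ completes the proof. $\square$
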